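# Beyond the instanton: sharp dimension and rank limits of curvature-corrected importance sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Reimann, Schorlepp and Stadler studied a proposal built from the instanton of a Gaussian rare event and the curvature there. In fixed dimension $N$, its localized coefficient of variation (CoV) is of order $\varepsilon^{1/4}$ at noise level $\varepsilon$. We determine how far this extends in $N$. Consider convex events whose boundary is a graph with derivatives of orders two to four bounded in Hilbert–Schmidt norm. Over all proposals built from the instanton and its Hessian, the best worst-case value of $\log(1+\mathrm{CoV}^2)$ is of order $\sqrt{\varepsilon N}+\varepsilon N$, for all $N\ge3$ and small $\varepsilon$. We then compute the instanton for the map smoothed at the noise scale. We assume global Hilbert–Schmidt bounds, a global one-sided curvature bound, and two-sided bounds on the length and multiplier of the smoothed instanton. This gives sharp asymptotics and an unbiased sampler with $\mathrm{CoV}=O(\varepsilon^{1/4})$, uniformly in $N$ and without localization. Under the same assumptions, the best squared CoV of a proposal that alters $k$ directions is of the order of the Hilbert–Schmidt tail of the curvature spectrum, up to $O(\sqrt\varepsilon)$ and one extra direction.

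## 1. Introduction

Importance sampling (IS) estimates a small probability by drawing from a proposal that favors the event and then reweighting. For Gaussian inputs with small variance $\varepsilon$, the usual center of the proposal is the *instanton*, the point of the event closest to the origin.

Li, Reimann, Schorlepp and Stadler [1] gave a sharp analysis of such samplers. A plain shift to the instanton has a CoV of order $\varepsilon^{-1/4}$. Their *pecan* proposal, which follows the quadratic approximation of the boundary, has a localized CoV of order $\varepsilon^{1/4}$.

These theorems fix the dimension, whereas the applications have thousands of inputs. The authors observe that several of their constants stay bounded as $N\to\infty$ whenever the Hessian is Hilbert–Schmidt. They leave open both uniformity in $N$ and the removal of the localization. We show that Hilbert–Schmidt bounds do not give uniformity for any proposal built from the instanton and its Hessian. Under a curvature condition, they do give it once the instanton is replaced by a smoothed version of bounded length.

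### 1.1. Motivating example: a convex event that looks like a half-space

Let $g$ be smooth and convex, with $g=0$ on $(-\infty,1]$ and $g'=1$ on $[2,\infty)$. For $x=(x_0,w_1,w_2)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$ and a unit vector $a$, consider the event

$$x_0\ \ge\ 1+g\big(\langle a,w_1\rangle+\rho(w_2)\big),\qquad \rho(v):=\sqrt{n+|v|^2}-\sqrt n. \tag{1.1}$$

This event is convex. Every derivative of its boundary function is bounded in Hilbert–Schmidt norm, uniformly in $n$. Within distance $1/2$ of the instanton $(1,0,0)$ it equals a half-space, so all asymptotic constants of [1] are those of a half-space.

A typical input, however, has $\rho(w_2)\approx\varepsilon\sqrt n/2$. When $n$ is a large multiple of $\varepsilon^{-2}$, the noise moves the argument of $g$ into its linear range. The samples then meet a boundary tilted in the direction $a$, which no derivative at the instanton reveals. We prove that any proposal chosen without knowing $a$ needs $e^{c/\varepsilon}$ samples for some $a$.

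### 1.2. Main questions and contributions

The first question is how well any proposal can do if it knows only the instanton and the Hessian there. Theorem 3.1 answers it on a class of convex events with Hilbert–Schmidt bounds, for all $N\ge3$.

The second question is whether other data of the same size do better. Theorem 4.1 uses the instanton and Hessian of the smoothed map. Under Assumption 2.2, it gives the rate $\varepsilon^{1/4}$ in every dimension, for the untruncated estimator. Theorem 4.3 obtains suitable data, with high probability, from one optimization and one Hessian. On the convex class, the two approaches compare as follows, for any fixed $K$.

| Dimension | Best proposal from instanton and Hessian (worst case) | Smoothed proposal |
|---|---|---|
| $3\le N\le1/\varepsilon$ | $\mathrm{CoV}\asymp(\varepsilon N)^{1/4}$ | $\mathrm{CoV}=O(\varepsilon^{1/4})$ |
| $1/\varepsilon\le N\le K/\varepsilon^{2}$ | $1+\mathrm{CoV}^2=e^{\Theta(\varepsilon N)}$ | $\mathrm{CoV}=O(\varepsilon^{1/4})$ |

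The third question concerns the practice in [1] of keeping a fixed number of Hessian modes. For each event satisfying Assumption 2.2, Theorem 5.1 bounds the performance of every low-rank proposal, however it is tuned. It also shows that truncation attains this bound, up to $O(\sqrt\varepsilon)$ and one extra direction.

### 1.3. Related literature

Proposals that are exponential above the event boundary or a curved approximation of it go back to [2]. The closest work to ours, besides [1], is by Wang, Katsevich and Tong [3]. They analyze essentially the pecan proposal in growing dimension, on a high-probability event. Their leading error term is $N\sqrt\varepsilon$ times an operator norm of the third derivative. Their work builds on the high-dimensional asymptotics of [4]; see [5] for Laplace expansions up to $N\ll1/\varepsilon$. These papers use local operator-norm bounds on the derivatives. Our derivative bounds are stronger and yield conclusions free of $N$. Our lower bounds concern all proposals with given information, rather than one approximation.

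The design point is known to mislead in high dimension [6, 7]. Theorem 3.1 quantifies this in a class where the Hessian is Hilbert–Schmidt. Carleman–Fredholm determinants appear in the sharp asymptotics of a fixed diffusion [8, 9]. Noise-induced corrections to large deviations are familiar from singular stochastic PDEs [10].

Several of our ingredients are borrowed. Averaging derivatives over a Gaussian is the principle of Gaussian variational approximation [11, 12]. Defensive mixtures are standard [13], and a heavy-tailed lower branch is suggested in [1]. Antithetic pairs were used for small-noise sampling in [14]. We use the log-Sobolev inequality as in [15], and argue that too few samples underestimate as in [16].

Low-rank proposals are developed in [17, 18]. Upper bounds on the error of dimension reduction for smooth likelihoods are given in [19].

### 1.4. Organization

Section 2 sets up the problem and the proposal family. Section 3 treats proposals built at the instanton, §4 the smoothed proposal, and §5 low-rank proposals. Section 6 discusses limitations. The proofs are in Appendices A–C.

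## 2. Problem formulation and the proposal family

### 2.1. Small-noise rare-event problem

Let $0<\varepsilon\le1$, let $\pi_\varepsilon=\mathcal N(0,\varepsilon I_N)$, and let $\xi$ be a standard Gaussian vector. The event is $\mathcal E=\{F\ge z\}$, its probability is $P=\pi_\varepsilon(\mathcal E)$, and the target is $\nu=\pi_\varepsilon(\cdot\mid\mathcal E)$.

Given a proposal density $\mu$, the estimator $\widehat P_M$ averages $\mathbf 1_{\mathcal E}\,\pi_\varepsilon/\mu$ over $M$ independent draws from $\mu$. Its single-sample squared CoV is $\mathrm{CoV}^2=\chi^2(\nu\|\mu)$, taken to be infinite if $\nu\not\ll\mu$. We use the standard inequalities

$$\int(\sqrt\nu-\sqrt\mu)^2\ \le\ -2\log\int\sqrt{\nu\mu}\ \le\ \mathrm{KL}(\nu\|\mu)\ \le\ \log(1+\mathrm{CoV}^2). \tag{2.1}$$

Throughout, $\|\cdot\|$ is the Hilbert–Schmidt norm of a tensor, that is, the Euclidean norm of its entries. Positive constants $c,C,\varepsilon_0$ may change from line to line and never depend on $N$ or $\varepsilon$.

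**Definition 2.1 (convex class).** The class $\mathcal C_N(L)$ consists of the events with $z=1$ and $F(x_0,w)=x_0-\varphi(w)$, where $\varphi\in C^4(\mathbb R^{N-1})$ is convex and

$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad \sup_w\|\nabla^j\varphi(w)\|\le L\quad(j=2,3,4).$$

These events all have instanton $(1,0)$ and multiplier $1$. They satisfy the assumptions of [1], including the dominating point condition.

For general maps, we work with the *smoothed map*

$$F_\varepsilon(x):=\mathbb E\,F(x+\sqrt\varepsilon\,\xi).$$

**Assumption 2.2 (for dimension-free bounds).** For constants $L\ge1$ and $0\le\kappa<1/2$:

1. $F\in C^3(\mathbb R^N)$, and $\|\nabla^2F\|,\|\nabla^3F\|\le L$ everywhere.
2. There are $\eta_*$ and $\lambda_*$ with $F_\varepsilon(\eta_*)=z$, $\ \eta_*=\lambda_*\nabla F_\varepsilon(\eta_*)$, and $|\eta_*|,\lambda_*\in[1/L,L]$.
3. $\lambda_*\nabla^2F\preceq\kappa I$ everywhere.

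The function $|x|^2/2-\lambda_*F_\varepsilon(x)$ is then strictly convex. Hence $\eta_*$ is the unique point of $\{F_\varepsilon\ge z\}$ closest to the origin, and we call it the *smoothed instanton*. Condition 3 is a global form of the curvature threshold $1/2$ in [1], and it holds for every concave $F$.

Two families illustrate the assumption.

* **The convex class with $N\le K/\varepsilon^2$.** At the closest point of $\{F_\varepsilon\ge1\}$, the multiplier equals the first coordinate. Thus $1\le\lambda_*\le|\eta_*|\le1+\mathbb E\varphi(\sqrt\varepsilon\xi)\le1+L\sqrt K/2$, by (B.2) below. The assumption holds with $\kappa=0$ and a larger $L$.
* **Weakly nonlinear maps in any dimension.** Let $F=x_0+\psi(x)$ and $z=1$, with $|\psi|,|\nabla\psi|,\|\nabla^2\psi\|\le1/8$ and $\|\nabla^3\psi\|$ bounded. Then $|\eta_*|\in[7/8,9/8]$ and $\lambda_*\in[7/9,9/7]$, so $\kappa=9/56$ works. No bound on the trace of the Hessian is required.

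### 2.2. The proposal family

A proposal in our family is specified by a center $\eta\ne0$, a multiplier $\lambda>0$, a symmetric matrix $A$, an offset $\omega\in\mathbb R$, and a width $h\in(0,1/2]$. Put $r=|\eta|$ and $\mathbf e=\eta/r$. Let $A_\perp$ be the compression of $A$ to $\mathbf e^\perp$, and assume $A_\perp\prec I$.

Let $\gamma$ be the standard Gaussian measure on $\mathbf e^\perp$. In the coordinates

$$x=\eta+\sqrt\varepsilon\,(y\mathbf e+u),\qquad y=\sqrt\varepsilon\,s/r,\qquad u\in\mathbf e^\perp,$$

the input law is

$$\pi_\varepsilon(dx)=D\,e^{-s-y^2/2}\,ds\,\gamma(du),\qquad D:=\sqrt{\frac{\varepsilon}{2\pi r^2}}\;e^{-r^2/(2\varepsilon)}.$$

Densities and integrals in $(s,u)$ refer to $ds\,\gamma(du)$. Define

$$p=e^{-s-y^2/2}\,\mathbf 1_{\mathcal E},\qquad b(u)=\tfrac12\big(\operatorname{tr}A-\langle u,Au\rangle\big)-\omega,\qquad p_0=e^{-s}\,\mathbf 1_{\{s\ge b(u)\}}.$$

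Then $P=D\int p$. Writing $\det_2(I-B)=\det(I-B)\,e^{\operatorname{tr}B}$ for the Carleman–Fredholm determinant, we have

$$Z:=\int p_0=\mathbb E e^{-b(u)}=e^{\omega-\langle\mathbf e,A\mathbf e\rangle/2}\,{\det}_2(I-A_\perp)^{-1/2}.$$

The proposal is

$$q=(1-h)\,\frac{p_0}{Z}+h\,c_h,\qquad c_h(s,u):=\frac{h}{\pi\big(h^2+(s-b(u))^2\big)}. \tag{2.2}$$

With probability $1-h$, one draws $u\sim\mathcal N(0,(I-A_\perp)^{-1})$ and takes $s-b(u)$ standard exponential. Otherwise one draws $u\sim\gamma$ and takes $(s-b(u))/h$ standard Cauchy. The first branch has the pecan form. The second has heavy tails and keeps the original tangential covariance. Since $q>0$, the estimator is unbiased.

We measure the quality of the data by their *defect*

$$\delta:=\sqrt\varepsilon+\Big|\frac{\lambda(F_\varepsilon(\eta)-z)}{\varepsilon}-\omega\Big|+\frac{|\lambda\nabla F_\varepsilon(\eta)-\eta|}{\sqrt\varepsilon}+\|\lambda\nabla^2F_\varepsilon(\eta)-A\|. \tag{2.3}$$

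**Proposition 2.3 (basic estimate).** *Let $F\in C^3$, $\Lambda\ge1$ and $0\le\kappa<1$. Suppose that $\sup\|\nabla^2F\|$, $\sup\|\nabla^3F\|$, $r$, $1/r$, $\lambda$, $\|A\|$ and $|\omega|$ are at most $\Lambda$. Suppose also that $\lambda\nabla^2F\preceq\kappa I$ everywhere, $A_\perp\preceq\kappa I$, and $\delta\le\Lambda h$. Then, with constants depending only on $\Lambda$ and $\kappa$:*

*(i) $c\le Z\le C$ and $\int|p-p_0|\le Ch$. In particular, $|P/D-Z|\le Ch$.*

*(ii) If $\kappa<1/2$, the single-sample variance under (2.2) is at most $ChD^2$.*

## 3. Minimax analysis of instanton-based proposals

An *instanton rule* on $\mathcal C_N(L)$ is any map from $(\varepsilon,N,\nabla^2\varphi(0))$ to a proposal density. The shifted Gaussian, pecan and damped pecan proposals of [1], with any preset tuning, are instanton rules.

**Theorem 3.1 (dimension limit).** *There is an absolute constant $L_0$ such that, for each $L\ge L_0$, there are $c,C,\varepsilon_0>0$ for which the following holds whenever $N\ge3$ and $\varepsilon\le\varepsilon_0$.*

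*(i) With infima over all instanton rules,*

$$c\big(\sqrt{\varepsilon N}+\varepsilon N\big)\le\inf\sup_{\mathcal C_N(L)}\mathrm{KL}(\nu\|\mu)\le\inf\sup_{\mathcal C_N(L)}\log(1+\mathrm{CoV}^2)\le C\big(\sqrt{\varepsilon N}+\varepsilon N\big).$$

*(ii) If $\varepsilon N\ge C$, then for every rule there is an event in $\mathcal C_N(L)$ such that*

$$\mathbb P\big(\widehat P_M<P/2\big)\ge0.9\qquad\text{for all }M\le e^{c\varepsilon N}.$$

*(iii) If $N\ge C/\varepsilon^2$, the event in (ii) can be chosen with $\varphi=0$ on $\{|w|\le1/2\}$. Thus (ii) also holds for rules that know $\varphi$ on this ball.*

For fixed $N$, part (i) shows that the exponent $1/4$ of [1] is optimal among instanton rules. It also shows that the KL and CoV criteria agree in the minimax sense in every dimension.

Part (ii) shows that the failure affects typical runs, so discarding rare large weights cannot repair it. By part (iii), the remainder terms in [1] are not uniform in $N$ under Hilbert–Schmidt bounds alone.

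The threshold $N\asymp1/\varepsilon$ has a simple source. Noise changes the average slope of the boundary by about $\frac\varepsilon2\nabla\Delta\varphi(0)$. This vector can have length of order $\varepsilon\sqrt N$ even when $\|\nabla^3\varphi\|$ is bounded. The target is displaced by the same amount, which is $\sqrt{\varepsilon N}$ standard deviations.

## 4. Dimension-free analysis at the smoothed instanton

### 4.1. Sharp asymptotics and coefficient of variation

Put $A_*=\lambda_*\nabla^2F_\varepsilon(\eta_*)$. The data $(\eta,\lambda,A,\omega)=(\eta_*,\lambda_*,A_*,0)$ have defect exactly $\sqrt\varepsilon$. Proposition 2.3 with $h=\sqrt\varepsilon$ therefore gives the following.

**Theorem 4.1 (smoothed proposal).** *Under Assumption 2.2, for $\varepsilon\le\varepsilon_0$, $r=|\eta_*|$ and $\mathbf e=\eta_*/r$,*

$$P=\sqrt{\frac{\varepsilon}{2\pi r^2}}\;\frac{\exp\!\big(-\frac{r^2}{2\varepsilon}-\frac12\langle\mathbf e,A_*\mathbf e\rangle\big)}{\sqrt{\det_2(I-A_{*,\perp})}}\;\big(1+O(\sqrt\varepsilon)\big).$$

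*The proposal (2.2) with these data and $h=\sqrt\varepsilon$ satisfies $\mathrm{CoV}\le C\varepsilon^{1/4}$. All constants depend only on $L$ and $\kappa$.*

In particular, take $N=\lceil C/\varepsilon^2\rceil$ and the events of Theorem 3.1(iii). Every instanton rule needs $e^{c/\varepsilon}$ samples on one of them, whereas the smoothed proposal has vanishing CoV on all of them.

The exponent cannot be improved with the smoothed data either.

**Proposition 4.2 (optimality of the exponent).** *For each small $\varepsilon$ there are two convex events in $\mathbb R^2$ that satisfy Assumption 2.2 with absolute constants and have the same $(\eta_*,\lambda_*,A_*)$, such that every proposal has $\mathrm{KL}(\nu\|\mu)\ge c\sqrt\varepsilon$ for one of them.*

### 4.2. Computing the data

The smoothed map is an $N$-dimensional integral, but it need not be evaluated. Three Gaussian draws suffice.

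**Algorithm 1 (set-up with frozen noise).**

1. Draw independent standard Gaussian vectors $\xi_1,\xi_2,\xi_3$. For $i=1,3$, define
$$F^{(i)}(x)=\tfrac12\big[F(x+\sqrt\varepsilon\xi_i)+F(x-\sqrt\varepsilon\xi_i)\big].$$
2. Let $\eta$ minimize $|x|^2/2$ subject to $F^{(1)}(x)\ge z$, and let $\lambda$ be its multiplier.
3. Set $A=\lambda\nabla^2F(\eta+\sqrt\varepsilon\xi_2)$.
4. Set $\omega=\lambda(F^{(3)}(\eta)-z)/\varepsilon-\frac12(\langle\xi_3,A\xi_3\rangle-\operatorname{tr}A)$.
5. Return (2.2) with $h=\sqrt\varepsilon$. If any step is undefined, return $\pi_\varepsilon$.

**Theorem 4.3 (frozen noise suffices).** *Suppose Assumption 2.2 holds and let $\alpha\in(0,1)$. There are $C,\varepsilon_0$ depending only on $L,\kappa,\alpha$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm 1 returns a proposal with $\mathrm{CoV}\le C\varepsilon^{1/4}$ with probability at least $1-\alpha$.*

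The probability refers only to the set-up. Once the proposal is fixed, the bound concerns its full second moment, so it applies to every sample size. As for pecan, the main work is one constrained minimization and one Hessian. Unlike in [1], this work depends on $\varepsilon$.

## 5. Low-rank proposals

A proposal has *rank at most $k$* if $d\mu/d\pi_\varepsilon$ depends only on the projection of $x$ onto some subspace of dimension at most $k$. The subspace and the law on it are arbitrary, and both may depend on the whole event. A mean shift has rank one. Pecan with $k$ retained modes has rank at most $k+1$. The subspace proposals of [17, 18] are also of this type.

Let $\kappa_1,\dots,\kappa_{N-1}$ be the eigenvalues of $A_{*,\perp}$, ordered by decreasing absolute value, and put

$$\tau_k=\Big(\sum_{i>k}\kappa_i^2\Big)^{1/2}.$$

**Theorem 5.1 (rank limit).** *Under Assumption 2.2, the following holds for $\varepsilon\le\varepsilon_0$ and $0\le k\le N-1$, with constants depending only on $L$ and $\kappa$.*

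*(i) Every proposal of rank at most $k$ satisfies*
$$\mathrm{CoV}^2\ge\mathrm{KL}(\nu\|\mu)\ge c\,\tau_k-C\sqrt\varepsilon.$$

*(ii) Keeping the $k$ leading tangential modes in (2.2), with $h=\min\{1/2,\tau_k+\sqrt\varepsilon\}$, gives a proposal of rank at most $k+1$ with*
$$\mathrm{CoV}^2\le C(\tau_k+\sqrt\varepsilon).$$

Thus a fixed rank $k$ gives a vanishing CoV only if $\tau_k\to0$. The loss is linear in $\tau_k$, because the discarded modes move a discontinuity of the target. No trace-norm tail appears, because smoothing has already accounted for the mean effect of those modes.

For example, suppose $|\kappa_i|\asymp i^{-\sigma}$ uniformly in $N$ and $\varepsilon$, with $\sigma>1/2$ and $N\ge\varepsilon^{-1/(2\sigma-1)}$. Then a rank of order $\varepsilon^{-1/(2\sigma-1)}$ is necessary and sufficient for $\mathrm{CoV}=O(\varepsilon^{1/4})$. For the decay $i^{-1}$, which is observed in a multiplicative-noise example in [9], this rank is $1/\varepsilon$.

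## 6. Discussion and outlook

Under Hilbert–Schmidt bounds, the instanton and its Hessian guarantee a good proposal on convex events exactly up to $N\asymp1/\varepsilon$. Under Assumption 2.2, smoothing removes the dependence on $N$, and the required rank is governed by $\tau_k$.

The results have limitations. Assumption 2.2 is global and stronger than the assumptions for the localized theorem in [1]. We have not verified it for the Korteweg–de Vries example of [1], and we report no numerical experiments. Our hard events are not discretizations of one fixed equation, so they do not contradict the mesh independence observed there. The lower bounds concern the plain IS estimator, and Theorem 3.1 does not cover rules that evaluate $F$ elsewhere, as Algorithm 1 does.

The asymptotic formula in Theorem 4.1 and the lower bound in Theorem 5.1 use only Proposition 2.3(i), so they hold for all $\kappa<1$. We leave open whether a dimension-free variance bound is possible for $1/2\le\kappa<1$.

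## References

[1] M. Li, H. Reimann, T. Schorlepp, G. Stadler, *Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events*, arXiv:2610.27434.

[2] M. Maes, K. Breitung, D. Dupuis, *Asymptotic importance sampling*, Struct. Saf. 12 (1993).

[3] Q. Wang, A. Katsevich, S. Tong, *Geometry-informed importance sampling for rare events*, arXiv:2610.27442.

[4] A. Katsevich, A. Katsevich, *Asymptotic analysis of rare events in high dimensions*, arXiv:2511.13559.

[5] A. Katsevich, A. Katsevich, *High-dimensional Laplace asymptotics up to the concentration threshold*, arXiv:2602.23151.

[6] S.-K. Au, J. Beck, *Important sampling in high dimensions*, Struct. Saf. 25 (2003).

[7] L. Katafygiotis, K. Zuev, *Geometric insight into the challenges of solving high-dimensional reliability problems*, Probab. Eng. Mech. 23 (2008).

[8] G. Ben Arous, *Méthodes de Laplace et de la phase stationnaire sur l'espace de Wiener*, Stochastics 25 (1988).

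[9] T. Schorlepp, T. Grafke, *Scalability of the second-order reliability method for stochastic differential equations with multiplicative noise*, arXiv:2502.20114.

[10] M. Hairer, H. Weber, *Large deviations for white-noise driven, nonlinear stochastic PDEs in two and three dimensions*, Ann. Fac. Sci. Toulouse 24 (2015).

[11] M. Opper, C. Archambeau, *The variational Gaussian approximation revisited*, Neural Comput. 21 (2009).

[12] A. Katsevich, P. Rigollet, *On the approximation accuracy of Gaussian variational inference*, Ann. Statist. 52 (2024).

[13] A. Owen, Y. Zhou, *Safe and effective importance sampling*, J. Amer. Statist. Assoc. 95 (2000).

[14] J. Goodman, K. Lin, M. Morzfeld, *Small-noise analysis and symmetrization of implicit Monte Carlo samplers*, Comm. Pure Appl. Math. 69 (2016).

[15] D. Lacker, S. Mukherjee, L. C. Yeung, *Mean field approximations via log-concavity*, Int. Math. Res. Not. (2024).

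[16] S. Chatterjee, P. Diaconis, *The sample size required in importance sampling*, Ann. Appl. Probab. 28 (2018).

[17] F. Uribe, I. Papaioannou, Y. Marzouk, D. Straub, *Cross-entropy-based importance sampling with failure-informed dimension reduction for rare event simulation*, SIAM/ASA J. Uncertain. Quantif. 9 (2021).

[18] S. Tong, G. Stadler, *Large deviation theory-based adaptive importance sampling for rare events in high dimensions*, SIAM/ASA J. Uncertain. Quantif. 11 (2023).

[19] O. Zahm, T. Cui, K. Law, A. Spantini, Y. Marzouk, *Certified dimension reduction in nonlinear Bayesian inverse problems*, Math. Comp. 91 (2022).

[20] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206 (1986).

[21] D. Bakry, I. Gentil, M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[22] T. Tkocz, *An upper bound for spherical caps*, Amer. Math. Monthly 119 (2012).

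## Appendix A. Proof of the basic estimate

### A.1. Two Gaussian inequalities

For a $C^1$ map $G$ with values in a Euclidean space and $\ell\ge2$, the Maurey–Pisier inequality [20] gives

$$\mathbb E\|G(\xi)-\mathbb EG\|^\ell\le C_\ell\,\mathbb E\|\nabla G(\xi)\|^\ell. \tag{A.1}$$

The constant is independent of both dimensions. For $\ell=2$ this is the Poincaré inequality, with constant one.

Next, let $G$ be real-valued with bounded Hessian and $\nabla^2G\preceq\vartheta I$, where $\vartheta<1$. Then

$$\log\mathbb Ee^{G}\le\mathbb EG+\frac{\mathbb E|\nabla G|^2}{2(1-\vartheta)}. \tag{A.2}$$

Indeed, the probability measure proportional to $e^{G(x)-|x|^2/2}$ is $(1-\vartheta)$-strongly log-concave. Apply its Bakry–Émery log-Sobolev inequality [21] to the standard Gaussian law. The relative entropy is $\log\mathbb Ee^G-\mathbb EG$, and the relative Fisher information is $\mathbb E|\nabla G|^2$.

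### A.2. Proof of Proposition 2.3

Fix $j\in\{1,2\}$ with $j\kappa<1$. We show that

$$J_j:=\int|p-p_0|^j\,c_h^{1-j}\le Ch^j. \tag{A.3}$$

*Moments.* For $\xi=y\mathbf e+u$, define

$$Q(\xi)=\frac\lambda\varepsilon\big(F(\eta+\sqrt\varepsilon\xi)-z\big)-\frac{\langle\eta,\xi\rangle}{\sqrt\varepsilon},\qquad R(\xi)=Q(\xi)-\omega-\tfrac12\big(\langle\xi,A\xi\rangle-\operatorname{tr}A\big).$$

Since $\langle\eta,\xi\rangle/\sqrt\varepsilon=s$, the event is $\{s\ge-Q(\xi)\}$. Moreover,

$$Q+b=R+y\langle A\mathbf e,u\rangle+\tfrac12y^2\langle\mathbf e,A\mathbf e\rangle. \tag{A.4}$$

Expectations below are over standard Gaussian $\xi$. The last three terms of (2.3) are $|\mathbb ER|$, $|\mathbb E\nabla R|$ and $\|\mathbb E\nabla^2R\|$. Also $\|\nabla^3R\|\le\Lambda^2\sqrt\varepsilon\le Ch$. Applying (A.1) to $\nabla^2R$, $\nabla R$ and $R$ in turn gives

$$\mathbb E|R|^\ell+\mathbb E|\nabla R|^\ell\le C_\ell h^\ell.$$

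By (A.1), the quantities $|A\xi|$, $\langle\xi,A\xi\rangle-\operatorname{tr}A$ and $b$ have bounded moments of every order. Hence so do $Q$ and $|\nabla Q|$.

Choose $j<\theta<\theta'$ with $\theta'\kappa<1$. The Hessians of $Q$ and $-b$ are at most $\kappa I$, so (A.2) gives

$$\mathbb Ee^{\theta'Q}+\mathbb Ee^{-\theta'b}\le C.$$

In particular $Z\le C$, while $Z\ge e^{-\mathbb Eb}\ge c$ by Jensen's inequality.

Put $\bar R(u)=\sup_{|y|\le1}|R(y\mathbf e+u)|$ and $\bar Q(u)=\sup_{|y|\le1}Q(y\mathbf e+u)$. A $C^1$ function satisfies $\sup_{[-1,1]}|G|\le\int_{-1}^1(|G|+|G'|)\,dy$, and the Gaussian density is bounded below on $[-1,1]$. With Hölder's inequality, this gives

$$\mathbb E\bar R^\ell\le C_\ell h^\ell,\qquad \mathbb Ee^{\theta\bar Q}\le C\,\mathbb E\big[e^{\theta Q}(1+\theta|\nabla Q|)\big]\le C.$$

*Splitting.* Let $t=s-b(u)$, and let $\mathcal M$ be the set on which the indicators of $\{s\ge-Q\}$ and $\{s\ge b\}$ differ. Then

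$$|p-p_0|\le e^{-s-y^2/2}\,\mathbf 1_{\mathcal M}+\tfrac12y^2p_0.$$

We have $y^2\le Ch^2s^2$ and $1/c_h\le\pi(1+t^2)/h$. The second term therefore contributes to $J_j$ at most

$$Ch^{j+1}\,\mathbb E\Big[e^{-jb}\int_0^\infty(t+b)^{2j}(1+t^2)e^{-jt}\,dt\Big]\le Ch^{j+1}.$$

On $\mathcal M$, the value $s$ lies between $b$ and $-Q$. Hence

$$|t|\le|Q+b|,\qquad|s|\le|Q|+|b|,\qquad e^{-js}\le e^{jQ}+e^{-jb}. \tag{A.5}$$

*The part of $\mathcal M$ with $|y|\le1$.* Let $B(u)=\bar R/h+|\langle A\mathbf e,u\rangle|+\Lambda$. By (A.4),

$$|t|\le(h+|y|)B\le2B.$$

Thus $|s|\le|b|+2B$, and so $|y|=\sqrt\varepsilon|s|/r\le\Lambda^2h(|b|+2B)$. Substituting this back gives

$$|t|\le hB',\qquad B'(u):=B\big(1+\Lambda^2(|b|+2B)\big)\ge1.$$

All moments of $B'$ are bounded. For fixed $u$, this part of $\mathcal M$ has length at most $2hB'$, and $1/c_h\le2\pi hB'^2$ on it. Its contribution is at most

$$Ch^j\,\mathbb E\big[(e^{j\bar Q}+e^{-jb})B'^3\big]\le Ch^j.$$

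*The part of $\mathcal M$ with $|y|>1$.* Here (A.5) gives $|Q|+|b|>r/\sqrt\varepsilon$. The indicator of this inequality is at most $C\varepsilon^2(|Q|+|b|)^4$.

The measure $e^{-y^2/2}ds$ is $r\sqrt{2\pi/\varepsilon}$ times the standard Gaussian law of $y$. Also $1/c_h\le C\varepsilon^{-1/2}(1+(Q+b)^2)$. The contribution is therefore at most

$$C\varepsilon^{-1}\varepsilon^2\,\mathbb E\big[(e^{jQ}+e^{-jb})(1+|Q|+|b|)^6\big]\le C\varepsilon\le Ch^j.$$

This proves (A.3). The case $j=1$ is part (i).

*Variance.* The estimator is $Dp/q$. Its variance is at most $D^2\int(p-\zeta q)^2/q$ for any constant $\zeta$. Take $\zeta=Z/(1-h)$, so that $p-\zeta q=(p-p_0)-\zeta hc_h$. Since $q\ge hc_h$,

$$\int\frac{(p-\zeta q)^2}{q}\le\frac{2J_2}{h}+2\zeta^2h\le Ch.$$

This proves part (ii). ∎

## Appendix B. Proof of Theorem 3.1

### B.1. Preliminaries

Let $T(v)=\pi_\varepsilon(x_0\ge1+v)$. The function $-\log T$ is convex and increasing. The standard Mills-ratio bounds give

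$$\frac{1+v}{\varepsilon}\le-\frac{T'(v)}{T(v)}\le\frac{2(1+v)}{\varepsilon}\qquad(v\ge0). \tag{B.1}$$

For an event in $\mathcal C_N(L)$ we have $\varphi\ge0$. Under $\nu$, the vector $w$ has density $T(\varphi(w))/P$ relative to $\mathcal N(0,\varepsilon I)$.

Suppose $\varphi$ depends on $d$ coordinates. Put $m=\mathbb E\varphi(\sqrt\varepsilon\xi)$ and $m_0=\varepsilon\Delta\varphi(0)/2$. We use the identity

$$\mathbb EG(\sqrt\varepsilon\xi)-G(0)=\frac12\int_0^\varepsilon\mathbb E\Delta G(\sqrt v\,\xi)\,dv,$$

together with the fact that contracting two indices multiplies the Hilbert–Schmidt norm by at most $\sqrt d$. These give

$$m,\ \ m_0,\ \ |\mathbb E\nabla\varphi(\sqrt\varepsilon\xi)|,\ \ \|\mathbb E\nabla^2\varphi(\sqrt\varepsilon\xi)-\nabla^2\varphi(0)\|\ \le\ \frac{L\varepsilon\sqrt d}{2},\qquad|m-m_0|\le\frac{L\varepsilon^2d}{8}. \tag{B.2}$$

By Markov's inequality, $\varphi(\sqrt\varepsilon\xi)\le L\varepsilon\sqrt d$ with probability at least $1/2$. Integrating (B.1) then yields

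$$T(0)/P\le2\exp\big(2L\sqrt d+L^2\varepsilon d\big). \tag{B.3}$$

### B.2. The hard events

Let $1\le n\le(N-1)/2$, and let $w_1,w_2$ be two blocks of $n$ coordinates of $w$. Take $g$ and $\rho$ from §1.1, and put $f(t)=\sqrt{1+t^2}-1$. Fix a smooth even function $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Define

$$\Psi_1(t,\rho)=\rho+f\big(f(t)+\rho\big)+\beta\,t\rho\,\chi(t)\chi(\rho),\qquad\Psi_2(t,\rho)=g(t+\rho).$$

For $\Psi\in\{\Psi_1,\Psi_2\}$ and a unit vector $a\in\mathbb R^n$, set

$$\varphi_a(w)=\Psi\big(\langle a,w_1\rangle,\rho(w_2)\big).$$

Write $\mathcal E_a$ and $\nu_a$ for the corresponding event and target.

**Lemma B.1.** *There are absolute constants $\beta\in(0,1/2]$ and $L_0$ such that, for either choice of $\Psi$, every $\mathcal E_a$ lies in $\mathcal C_N(L_0)$ and $\nabla^2\varphi_a(0)$ does not depend on $a$. Moreover, with $t_0=\beta\rho/2$,*

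$$(1+\Psi)\,\partial_t\Psi\ge t_0\qquad\text{for all }t\ge-t_0, \tag{B.4}$$

*provided $\rho\le1/2$ when $\Psi=\Psi_1$, and $\rho\ge4$ when $\Psi=\Psi_2$.*

*Proof. Derivative bounds.* Put $S=\sqrt{n+|v|^2}$. For $j\ge1$, the tensor $\nabla^j\rho(v)$ is a linear combination, with coefficients independent of $n$, of permutations of

$$S^{1-2(j-i)}\,v^{\otimes(j-2i)}\otimes I^{\otimes i},\qquad0\le i\le j/2.$$

Each has norm at most $S^{1-j}n^{i/2}\le1$, because $i\le j-1$. The derivatives of $\Psi$ of orders one to four are bounded. The Hilbert–Schmidt norm is multiplicative under tensor products, so the chain rule gives an absolute bound $L_0$.

*Behavior at zero.* For $\Psi_1$, we have $\varphi_a=|w_2|^2/(2\sqrt n)+O(|w|^3)$. For $\Psi_2$, we have $\varphi_a=0$ on $\{|w|\le1/2\}$, since $\rho(v)\le|v|$.

*Convexity.* For $\Psi_2$, and for the first two terms of $\Psi_1$, convexity follows from the composition rules. It remains to treat $\Psi_1$ on $\{|t|<1,\rho<1\}$. There $S\le2\sqrt n$, and

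$$\frac{I}{8\sqrt n}\preceq\nabla^2\rho\preceq\frac I{\sqrt n},\qquad|\nabla\rho|^2\le\frac{2\rho}{\sqrt n},\qquad f'\big(f(t)+\rho\big)f''(t)\ge\frac\rho4.$$

In a direction $(\dot t,\dot v)$, the second derivative of the first two terms is thus at least

$$\frac{\rho\,\dot t^2}{4}+\frac{|\dot v|^2}{8\sqrt n}.$$

The second derivative of $t\rho\,\chi(t)\chi(\rho)$ is at most, in absolute value,

$$C\Big(\rho\dot t^2+|\dot t|\,|\langle\nabla\rho,\dot v\rangle|+\langle\nabla\rho,\dot v\rangle^2+\frac{|\dot v|^2}{\sqrt n}\Big)\le C'\Big(\rho\dot t^2+\frac{|\dot v|^2}{\sqrt n}\Big).$$

A small absolute $\beta$ therefore preserves convexity.

*The slope bound.* For $\Psi_1$ and $t=-t_0$,

$$\partial_t\Psi_1=f'\big(f(t)+\rho\big)f'(t)+\beta\rho\ge-t_0+2t_0=t_0.$$

Convexity extends this to all $t\ge-t_0$, and $\Psi_1\ge0$. For $\Psi_2$ and $t\ge-t_0\ge-\rho/4$, we have $t+\rho\ge3$. Hence $\partial_t\Psi_2=1$ and $1+\Psi_2\ge t+\rho-1\ge\rho/2\ge t_0$. ∎

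By (B.3) with $d=2n$, the density of $w$ under $\nu_a$, relative to $\mathcal N(0,\varepsilon I)$, is at most $e^{Cn}$. The Chernoff bound for either tail of $\chi_n^2$ at level $\theta n$ is $(\theta e^{1-\theta})^{n/2}$, and $\theta e^{1-\theta}\to0$ as $\theta\to0$ or $\theta\to\infty$.

Hence there are absolute constants $c_1,C_1$ such that, with $\nu_a$-probability at least $0.99$, both $|w_1|^2$ and $|w_2|^2$ lie in $[c_1\varepsilon n,C_1\varepsilon n]$. Since $\rho(v)=|v|^2/(S+\sqrt n)$, on this set

$$|w_1|^2\le C_1\varepsilon n,\qquad c_2\varepsilon\sqrt n\le\rho(w_2)\le C_2\varepsilon\sqrt n, \tag{B.5}$$

with absolute constants $c_2,C_2$.

We now choose $n$ and $\Psi$. Let $n_0=\lfloor(N-1)/2\rfloor$.

* If $c_2\varepsilon\sqrt{n_0}\ge4$, take $\Psi=\Psi_2$ and $n=n_0$.
* Otherwise take $\Psi=\Psi_1$ and $n=\min\{n_0,\lfloor(2C_2\varepsilon)^{-2}\rfloor\}$.

For small $\varepsilon$, both cases give $n\ge cN$, and (B.4) applies throughout the range (B.5).

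By Lemma B.1, a rule returns the same $\mu$ for every $a$. Given $w_2$, the coordinate $t=\langle a,w_1\rangle$ has density proportional to $e^{-U(t)}$ under $\nu_a$, where

$$U(t)=\frac{t^2}{2\varepsilon}-\log T\big(\Psi(t,\rho)\big).$$

### B.3. Lower bound when $\varepsilon n$ is large

Fix $w_2$ with $\rho$ in the range (B.5). By (B.1) and (B.4),

$$U'(t)\ge(t+t_0)/\varepsilon\qquad\text{for }t\ge-t_0.$$

Given $t\ge-t_0$, the variable $t+t_0$ therefore has a nonincreasing density relative to the law of $|\mathcal N(0,\varepsilon)|$, and so it is stochastically smaller. This gives

$$\nu_a(t>-t_0/2\mid w_2)\le e^{-t_0^2/(8\varepsilon)}\le0.01$$

whenever $\varepsilon n\ge C_3$, for a large absolute constant $C_3$. Consequently the set

$$S_a=\big\{x:\ \langle a,w_1\rangle\le-\beta c_2\varepsilon\sqrt n/4,\ \ |w_1|^2\le C_1\varepsilon n\big\}$$

satisfies $\nu_a(S_a)\ge0.98$.

Now let $a$ be uniform on the sphere. For fixed $w_1\ne0$, the spherical cap bound [22] states that

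$$\mathbb P_a\big(\langle a,w_1\rangle\le-\theta|w_1|\big)\le e^{-n\theta^2/2}.$$

Take $\theta=\beta c_2\sqrt\varepsilon/(4\sqrt{C_1})$ and integrate against $\mu$. We obtain $\mathbb E_a\,\mu(S_a)\le e^{-c_3\varepsilon n}$, so some $a$ has $\mu(S_a)\le e^{-c_3\varepsilon n}$.

For this $a$, the data-processing inequality gives

$$\mathrm{KL}(\nu_a\|\mu)\ge0.98\,c_3\varepsilon n-\log2\ge c_3\varepsilon n/2,$$

after enlarging $C_3$. This is the lower bound in (i) when $\varepsilon n\ge C_3$.

For (ii), let $M\le e^{c_3\varepsilon n/2}$. Some sample lands in $S_a$ with probability at most $e^{-c_3\varepsilon n/2}$, which is at most $0.06$ for $C_3$ large. The contribution to $\widehat P_M$ from samples outside $S_a$ has mean at most $0.02P$. By Markov's inequality, it reaches $P/2$ with probability at most $0.04$. This proves (ii).

When $N\ge C/\varepsilon^2$, the construction uses $\Psi_2$, which proves (iii).

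### B.4. Lower bound when $\varepsilon n\le C_3$

For small $\varepsilon$, the construction now uses $\Psi_1$. Fix $w_2$ with $\rho$ in the range (B.5), so that $\rho\le C\sqrt\varepsilon$.

For $|t|\le2\sqrt\varepsilon$, we have $|\partial_t\Psi_1|\le|t|+\beta\rho$ and $\Psi_1\le C$. By (B.1), $|U'(t)|\le C/\sqrt\varepsilon$ there, and so $|U(t)-U(0)|\le C$.

The function $U(t)-t^2/(2\varepsilon)$ is convex. Hence, for all $t$,

$$U(t)\ge U(0)-\frac{C|t|}{\sqrt\varepsilon}+\frac{t^2}{2\varepsilon},$$

and therefore $\int e^{-U}\le C\sqrt\varepsilon\,e^{-U(0)}$. Together, these bounds give

$$\nu_a\big(-2\sqrt\varepsilon\le t\le-\sqrt\varepsilon\mid w_2\big)\ge c.$$

For such $t$, we have $\varphi_{-a}-\varphi_a=2\beta|t|\rho\ge c\,\varepsilon^{3/2}\sqrt n$. By (B.1),

$$\nu_a(x\notin\mathcal E_{-a}\mid w)=1-\frac{T(\varphi_{-a})}{T(\varphi_a)}\ge1-e^{-c\sqrt{\varepsilon n}}\ge c'\sqrt{\varepsilon n}.$$

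It follows that

$$\int(\sqrt{\nu_a}-\sqrt{\nu_{-a}})^2\ge\nu_a(\mathcal E_a\setminus\mathcal E_{-a})\ge c\sqrt{\varepsilon n}.$$

By the triangle inequality and (2.1), one of the two targets has $\mathrm{KL}(\nu_{\pm a}\|\mu)\ge c\sqrt{\varepsilon n}/4$. This completes the lower bound in (i).

### B.5. Upper bound

The middle inequality in (i) follows from (2.1). For the last inequality we use three rules. Let $h_0>0$ be a small constant depending on $L$.

*Case $\varepsilon N\le h_0^2$.* Use (2.2) with

$$\eta=(1+m_0,0),\qquad\lambda=1+m_0,\qquad A=\operatorname{diag}\big(0,-\lambda\nabla^2\varphi(0)\big),\qquad\omega=0,\qquad h=\sqrt{\varepsilon N}.$$

By (B.2),

$$\delta\le C\big(\sqrt\varepsilon+\varepsilon N+\sqrt{\varepsilon N}+\varepsilon\sqrt N\big)\le Ch.$$

Proposition 2.3 with $\kappa=0$ gives $P\ge cD$ for small $h_0$, and hence $\mathrm{CoV}^2\le C\sqrt{\varepsilon N}$.

*Case $h_0^2/\varepsilon<N\le\varepsilon^{-2}$.* Draw $w\sim\mathcal N(0,\varepsilon I)$ and, independently, take $(x_0-1-m_0)/\varepsilon$ standard Cauchy.

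For the analysis, put $\bar r=1+m\in[1,1+L/2]$, write $x_0=\bar r+\varepsilon s$, and let

$$Y=\frac{\varphi(\sqrt\varepsilon\xi)-m}{\varepsilon},\qquad d_0=\frac{m-m_0}{\varepsilon}.$$

The event is $\{s\ge Y\}$. The density of $s$ under $\pi_\varepsilon$ is $D'e^{-\bar rs-\varepsilon s^2/2}$ for a constant $D'$. By (B.2) and the Poincaré inequality,

$$|d_0|\le L\varepsilon N,\qquad\operatorname{Var}Y\le\mathbb E|\nabla Y|^2\le L^2(1+\varepsilon N)=:\Sigma^2.$$

Since $Y$ is convex and centered, (A.2) gives $\mathbb Ee^{-3\bar rY}\le e^{C\Sigma^2}$. Chebyshev's inequality gives

$$P/D'\ge\frac34\int_{2\Sigma}^{2\Sigma+1}e^{-\bar rs-s^2/2}\,ds\ge e^{-C(1+\Sigma^2)}.$$

The second moment of the estimator, divided by $D'^2$, is at most

$$\pi\,\mathbb E\int_Y^\infty\big(1+(s+d_0)^2\big)e^{-2\bar rs}\,ds\le C(1+d_0^2)\big(1+\mathbb Ee^{-3\bar rY}\big).$$

Hence $\log(1+\mathrm{CoV}^2)\le C(1+\varepsilon N)\le C'\varepsilon N$.

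*Case $N>\varepsilon^{-2}$.* Use $\mu=\pi_\varepsilon(\cdot\mid x_0\ge1)$. Then $1+\mathrm{CoV}^2=T(0)/P$. Since $\sqrt N\le\varepsilon N$, the bound (B.3) finishes the proof. ∎

## Appendix C. Proofs for Sections 4 and 5

### C.1. Proof of Proposition 4.2

Let $\psi(t)=t^3\chi(t)$ and $\bar m=\mathbb E\psi'(\sqrt\varepsilon\xi)=3\varepsilon+O(\varepsilon^2)$. Put

$$\varphi_\pm(t)=f(t)\pm\beta'\big(\psi(t)-\bar mt\big),\qquad F_\pm=x_0-\varphi_\pm(t),\qquad z=1.$$

Both $\varphi_\pm$ are convex for a small absolute $\beta'>0$.

The smoothed perturbation has value and second derivative zero at $t=0$, because it is odd. Its first derivative vanishes there by the choice of $\bar m$. Both maps therefore satisfy Assumption 2.2 with $\kappa=0$, the same $A_*$, and

$$\lambda_*=1+\mathbb Ef(\sqrt\varepsilon\xi),\qquad\eta_*=(\lambda_*,0).$$

For $t\in[2\sqrt\varepsilon,3\sqrt\varepsilon]$ and small $\varepsilon$, we have $0\le\varphi_-\le C\varepsilon$ and $\varphi_+-\varphi_-\ge2\beta'\varepsilon^{3/2}$. By (B.1),

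$$\pi_\varepsilon(\mathcal E_-\setminus\mathcal E_+)\ge c\sqrt\varepsilon\,T(0).$$

Since $|\eta_*|\ge1$, Theorem 4.1 gives $\pi_\varepsilon(\mathcal E_-)\le C\sqrt\varepsilon\,e^{-1/(2\varepsilon)}\le C'T(0)$. Thus $\nu_-(\mathcal E_-\setminus\mathcal E_+)\ge c\sqrt\varepsilon$, and we conclude as in §B.4. ∎

### C.2. Proof of Theorem 4.3

Constants may now depend on $\alpha$. We treat the three draws in turn, each time conditioning on the earlier ones.

*The center.* As functions of $\xi_1$, both $F^{(1)}(\eta_*)$ and $\nabla F^{(1)}(\eta_*)$ are even, so their first derivatives have mean zero. Their second derivatives have norm at most $L\varepsilon$. Two applications of the Poincaré inequality bound their variances by $L^2\varepsilon^2$. Their means are $z$ and $\eta_*/\lambda_*$.

Define

$$\mathcal K(x,\lambda)=\big(x-\lambda\nabla F^{(1)}(x),\ z-F^{(1)}(x)\big).$$

By Chebyshev's inequality, $|\mathcal K(\eta_*,\lambda_*)|\le C\varepsilon$ with probability at least $1-\alpha/3$. The Jacobian at that point is

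$$\mathcal J=\begin{pmatrix}H&-v\\-v^{\mathsf T}&0\end{pmatrix},\qquad H=I-\lambda_*\nabla^2F^{(1)}(\eta_*),\qquad v=\nabla F^{(1)}(\eta_*).$$

Here $\frac12I\preceq H\preceq(1+L^2)I$, and $c\le|v|\le C$ for small $\varepsilon$. The Schur complement satisfies $\langle v,H^{-1}v\rangle\ge c$, so $\mathcal J^{-1}$ has operator norm at most $C$.

The Jacobian of $\mathcal K$ is $C$-Lipschitz on the unit ball around $(\eta_*,\lambda_*)$. Hence $\mathrm{id}-\mathcal J^{-1}\mathcal K$ is a contraction of a ball of radius $C\varepsilon$ around that point, and $\mathcal K$ has a zero $(\eta,\lambda)$ in this ball.

For small $\varepsilon$, we have $\lambda\nabla^2F\preceq\kappa'I$ with $\kappa'=(\kappa+1/2)/2<1/2$. So $|x|^2/2-\lambda F^{(1)}(x)$ is strictly convex, and $(\eta,\lambda)$ is the unique solution of step 2. Being within $C\varepsilon$ of $(\eta_*,\lambda_*)$, it satisfies

$$|F_\varepsilon(\eta)-z|\le C\varepsilon,\qquad|\lambda\nabla F_\varepsilon(\eta)-\eta|\le C\varepsilon. \tag{C.1}$$

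*The Hessian.* The matrix $A$ has conditional mean $\lambda\nabla^2F_\varepsilon(\eta)$ and variance at most $\lambda^2L^2\varepsilon$. With probability at least $1-\alpha/3$,

$$\|A-\lambda\nabla^2F_\varepsilon(\eta)\|\le C\sqrt\varepsilon. \tag{C.2}$$

Also $\|A\|\le\lambda L$ and $A_\perp\preceq\kappa'I$.

*The offset.* With $Q$ as in Appendix A, put $R_0(\xi)=Q(\xi)-\frac12(\langle\xi,A\xi\rangle-\operatorname{tr}A)$. Then

$$\omega=\tfrac12\big(R_0(\xi_3)+R_0(-\xi_3)\big).$$

The conditional mean of $\omega$ is $\lambda(F_\varepsilon(\eta)-z)/\varepsilon$, which is bounded by (C.1). Three applications of the Poincaré inequality, with (C.1) and (C.2), give

$$\operatorname{Var}\omega\le\operatorname{Var}R_0\le|\mathbb E\nabla R_0|^2+\|\mathbb E\nabla^2R_0\|^2+\lambda^2L^2\varepsilon\le C\varepsilon.$$

So $\omega$ lies within $C\sqrt\varepsilon$ of its mean with probability at least $1-\alpha/3$.

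On the intersection of the three events, $|\omega|\le C$ and $\delta\le C\sqrt\varepsilon$. Proposition 2.3 with $\kappa'$ and $h=\sqrt\varepsilon$ completes the proof. ∎

### C.3. Proof of Theorem 5.1

We use the coordinates of §2.2 with data $(\eta_*,\lambda_*,A_*,0)$. By Proposition 2.3, $\int|p-p_0|\le C\sqrt\varepsilon$ and $cD\le P\le CD$.

*(i)* Enlarge the subspace of the proposal to a subspace $V$ containing $\mathbf e$. The projection $\Pi$ onto $V\cap\mathbf e^\perp$ has rank at most $k$.

Let $X\sim\pi_\varepsilon$, and obtain $X'$ by resampling the component of $X$ in $V^\perp$. Let $m_V$ be the conditional probability of $\mathcal E$ given the component in $V$. The ratio $G=d\mu/d\pi_\varepsilon$ depends only on that component, so the Cauchy–Schwarz inequality gives

$$\int\sqrt{\nu\mu}=P^{-1/2}\,\mathbb E\big[m_V\sqrt G\big]\le\big(\mathbb Em_V^2/P\big)^{1/2}.$$

By (2.1),

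$$\mathrm{KL}(\nu\|\mu)\ge1-\frac{\mathbb Em_V^2}{P}=\frac{\mathbb P(X\in\mathcal E,\ X'\notin\mathcal E)}{P}. \tag{C.3}$$

The points $X$ and $X'$ share the coordinate $s$. Their tangential coordinates $u,u'$ are standard Gaussian and conditionally independent given $\Pi u=\Pi u'$. Replacing $p$ by $p_0$, we obtain

$$\frac{\mathbb P(X\in\mathcal E,\ X'\notin\mathcal E)}{D}=\mathbb E\!\int\big(p(s,u)-p(s,u')\big)_+ds\ \ge\ \tfrac12\,\mathbb E\big|e^{-b(u)}-e^{-b(u')}\big|-C\sqrt\varepsilon. \tag{C.4}$$

Let $W=b(u)-b(u')$. A Gaussian quadratic form $\langle u,Bu\rangle$ has variance $2\|B\|^2$. Therefore

$$\mathbb EW^2=\|A_{*,\perp}\|^2-\|\Pi A_{*,\perp}\Pi\|^2=\|A_{*,\perp}-\Pi A_{*,\perp}\Pi\|^2\ge\tau_k^2,$$

where the last step is the Eckart–Young theorem.

Since $W$ is a Gaussian polynomial of degree two, hypercontractivity gives $\mathbb EW^4\le81(\mathbb EW^2)^2$. The Paley–Zygmund inequality then gives

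$$\mathbb P\big(|W|\ge\tau_k/2\big)\ge1/144.$$

Since $\mathbb Eb^2\le C$, there is a constant $C_4$ with $\mathbb P(\max\{b(u),b(u')\}>C_4)\le1/288$. By the mean value theorem,

$$\mathbb E\big|e^{-b(u)}-e^{-b(u')}\big|\ge e^{-C_4}\,\tau_k/576.$$

Combining this with (C.3) and (C.4) proves (i).

*(ii)* Let $v_i$ be orthonormal eigenvectors for the $\kappa_i$, and replace $A_*$ by

$$A=A_*-\sum_{i>k}\kappa_i\,v_iv_i^{\mathsf T}.$$

Then $\|A\|\le\|A_*\|\le L^2$ and $A_\perp\preceq\kappa I$. The defect is $\delta=\sqrt\varepsilon+\tau_k\le2(1+L^2)h$. Proposition 2.3(ii) and $P\ge cD$ give

$$\mathrm{CoV}^2\le Ch\le C(\tau_k+\sqrt\varepsilon).$$

In both branches of (2.2), the coordinates of $u$ along $v_i$ for $i>k$ are standard Gaussian and independent of the others, as they are under $\pi_\varepsilon$. Hence $d\mu/d\pi_\varepsilon$ depends only on the projection onto $\operatorname{span}(\mathbf e,v_1,\dots,v_k)$, and the proposal has rank at most $k+1$. ∎
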